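\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mG}{\mathcal{G}_{\eta,h}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\vu}{\vec{u}}
\newcommand{\vv}{\vec{v}}
\newcommand{\vx}{\vec{x}}
\newcommand{\vy}{\vec{y}}
\newcommand{\vr}{\vec{r}}
\newcommand{\ve}{\vec{e}}
\newcommand{\vd}{\vec{d}}
\newcommand{\vf}{\vec{f}}
\newcommand{\vc}{\vec{c}}
\newcommand{\dt}{\Delta t}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\rend}{\hfill$\clubsuit$}
\DeclareMathOperator{\spec}{spec}
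\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Variable Time Steps and Zero-Stability for Linearly Implicit Integration of the Serre-Green-Naghdi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearly implicit schemes for the Serre-Green-Naghdi (SGN) equations treat the elliptic constraint with one constant coefficient solve per time step. We ask how the step size may vary in such a scheme. The preconditioned constraint operator has its spectrum in an interval $[1/\kappa,1]$, and it fills this interval when the bathymetry is flat and the depth is continuous and positive. In that case we show that the second order scheme SBDF2 is zero-stable on all grids with $\dt_{\max}/\dt_{\min}\le K$ only up to $K=1+\pi/(2\sqrt\kappa)+O(1/\kappa)$. At a depth contrast of ten, a periodic change of six percent in the step makes errors grow exponentially.

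We then construct, for every order $p\ge2$, a scheme with one solve per step that is zero-stable for every $K$. More generally, it is zero-stable whenever the average growth factor of the steps is bounded by a number less than
\[
\omega_p^\star=\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^{2/(p(p-1))}.
\]
On such grids it converges with order $p$ for the nonlinear equations with positive depth on a fixed spatial mesh. When the spectrum fills the interval, $\omega_p^\star$ is optimal among all methods built from linear combinations and one solve per step, including those with unlimited memory and adaptive coefficients.
\end{abstract}

\section{Introduction}
The Serre-Green-Naghdi (SGN) equations \cite{Serre,GN} describe long water waves of large amplitude. They add the leading effect of dispersion to the shallow water equations. The price of this correction is an elliptic constraint: the velocity must be recovered from a momentum variable by inverting an operator $\mG$ that depends on the depth $\eta$ and the bathymetry $h$.

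Feng, Shirokoff and Choi \cite{FSC} found a constant coefficient operator $\mA$ for which the spectrum of $\mA^{-1}\mG$ lies in an explicit interval $[1/\kappa,1]$. They used it in a linearly implicit scheme based on second order semi-implicit backward differentiation (SBDF2). This scheme never inverts $\mG$, and it inverts $\mA$ once per step. With a constant step it is zero-stable for every $\kappa$.

Shallow water codes seldom keep the step constant, since they adjust it to a CFL condition or an error estimate. This is harmless for the constraint if the constraint is solved to convergence. A linearly implicit scheme, however, carries an unconverged iteration from one step to the next, and the step ratios enter the coefficients of that iteration. We therefore ask: \emph{which sequences of time steps are compatible with one solve per step?}

\subsection{Prior Work on Linearly Implicit and Variable Step Methods}
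The stability analysis in \cite{FSC} assumes a constant step. So does the theory of implicit-explicit (ImEx) schemes with a stiff explicit part on which it builds \cite{RSSZ,SSZ}. For variable steps, the classical result is Grigorieff's bound $1+\sqrt2$ on the step ratio of BDF2 \cite{Grigorieff}. Wang and Ruuth \cite{WangRuuth} constructed variable step ImEx schemes of orders up to four and studied their zero-stability. Those conditions concern the discrete time derivative, and they do not involve $\kappa$. A recurring difficulty is that stability for each frozen step ratio does not imply stability when the ratios change; see \cite[\S6.3]{JKL} for a recent discussion. Skeel \cite{Skeel} showed that periodic step changes destabilize the leapfrog method. The instability of SBDF2 found below is a resonance of the same kind.

The closest results come from time-varying optimization. Let
\begin{equation}\label{eq:rho}
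\rho\equiv\frac{\sqrt\kappa-1}{\sqrt\kappa+1}
\end{equation}
be the conjugate gradient rate. For uniform sampling times, Wu, Petersen and Shames \cite{WPS} showed that $\rho^{1/p}$ is the best rate at which a linear time-invariant gradient method can track a minimizer moving along a polynomial of degree $p-1$. They use Tannenbaum's solution of the gain margin problem \cite{Tannenbaum}. Related bounds are given in \cite{VB}. These transfer function arguments require time invariance, which is lost on a general grid.

We borrow the conformal map of the gain margin problem and replace the transfer function by a least squares extrapolation operator. Recursive polynomial fitting is classical \cite{Morrison}, as is the sum of squares identity for its prediction errors \cite{BDE}. Least squares extrapolation has also been used to produce initial guesses for Krylov solvers \cite{ACW}. Our lower bound uses the linear span model of optimization \cite{Nesterov}, with a volume count similar in spirit to those in data-rate theorems \cite{NairEvans}.

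\subsection{Contributions and Organization of the Paper}
The results are as follows.
\begin{enumerate}
\item When the spectrum fills $[1/\kappa,1]$, the largest ratio $\dt_{\max}/\dt_{\min}$ that SBDF2 tolerates is $1+\pi/(2\sqrt\kappa)+O(1/\kappa)$ (Theorem~\ref{thm:sbdf}).
\item For each $p\ge2$ we give one scheme of order $p$ that is zero-stable on all grids with $\dt_n\le K\omega^{n-j}\dt_j$ for $j\le n$. Here $K$ is arbitrary and $\omega<\omega_p^\star$ (Theorem~\ref{thm:stab}). The scheme needs no knowledge of $K$, $\omega$ or future steps. On these grids it converges for the spatially discretized nonlinear equations with positive depth (Theorem~\ref{thm:conv}).
\item When the spectrum fills $[1/\kappa,1]$, no method in the span model with one solve per step is zero-stable with order $p$ for $\omega>\omega_p^\star$. With $m$ solves per step the threshold is exactly $(\omega_p^\star)^m$ (Theorem~\ref{thm:barrier} and Corollary~\ref{cor:sharp}).
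\end{enumerate}
The first and third results apply to flat bathymetry with a continuous, nonconstant, positive depth. The second allows any Lipschitz bathymetry. Its case $\omega=1$ shows that every rate above the uniform grid optimum $\rho^{1/p}$ of \cite{WPS} remains attainable on all quasi-uniform grids.

Section~\ref{sec:background} introduces the operators and grids, and \S\ref{sec:sbdf} treats SBDF2. The new scheme is presented in \S\ref{sec:scheme} and its optimality in \S\ref{sec:opt}. Proofs are collected in the Appendices.

\section{Background on the SGN Constraint}\label{sec:background}

\subsection{Linear Operators and their Spectrum}
Let $\Omega$ be a torus or a bounded connected Lipschitz domain, in dimension one or two. The constraint form of the SGN equations \cite{FSC} is
\begin{equation}\label{eq:sgn}
\eta_t+\nabla\cdot(\eta\vu)=0,\qquad
\vec U_t+\eta\nabla\zeta+\nabla\cdot(\eta\vu\otimes\vu)=\vec F(\eta,\vu,h),\qquad
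\mG\vu=\vec U.
\end{equation}
Here $\zeta=\eta-h$, and $\vec F$ is a polynomial in $\eta,\vu,h$ and their spatial derivatives. Let $H_{\rm div}(\Omega)$ consist of the fields $\vu\in L^2$ with $\nabla\cdot\vu\in L^2$ that are periodic or have zero normal trace. The operators $\mG$ and $\mA=\sigma I-\alpha\nabla(\nabla\cdot)$ correspond to the symmetric bilinear forms with
\begin{align*}
B[\vu,\vu]&=\int_\Omega \eta|\vu|^2+\tfrac13\eta^3(\nabla\cdot\vu)^2+\eta^2(\nabla\cdot\vu)(\nabla h\cdot\vu)+\eta(\nabla h\cdot\vu)^2\du\vx,\\
A[\vu,\vu]&=\int_\Omega\sigma|\vu|^2+\alpha(\nabla\cdot\vu)^2\du\vx .
\end{align*}
We write $V$ for $H_{\rm div}(\Omega)$, or a spatial discretization of it, with norm $\|\vu\|^2=A[\vu,\vu]$. The operator $\Lambda\equiv\mA^{-1}\mG$ is self-adjoint on $V$.

Suppose that $\eta,\nabla h\in L^\infty$ and $\eta_{\min}>0$. By \cite[Theorem~4.1 and Appendix~A]{FSC},
\begin{equation}\label{eq:spec}
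\spec\Lambda\subseteq[1/\kappa,1]
\end{equation}
for the following coefficients. For flat bathymetry,
\begin{equation}\label{eq:flat}
\sigma=\eta_{\max},\qquad\alpha=\tfrac13\eta_{\max}^3,\qquad\kappa=(\eta_{\max}/\eta_{\min})^3 .
\end{equation}
For variable bathymetry, with $\lambda_\pm=(4\pm\sqrt{13})/6$,
\[
\sigma=\max_\Omega\,\eta(1+\lambda_+|\nabla h|^2),\qquad\alpha=\lambda_+\eta_{\max}^3,\qquad
\kappa=\max\Big\{\frac{\sigma}{\eta_{\min}},\ \frac{\lambda_+\eta_{\max}^3}{\lambda_-\eta_{\min}^3}\Big\}.
\]
If $\eta$ depends on time, the extrema are taken over space and time. We assume $\kappa>1$ throughout.

Our negative results need a lower inclusion for the spectrum. The following is an analogue of known results for Laplacian preconditioning \cite{GNS}.

\begin{proposition}\label{prop:spec}
Let $V=H_{\rm div}(\Omega)$, let $\eta\in C(\overline\Omega)$ be positive, and let $h\in C^1(\overline\Omega)$. For any $\sigma,\alpha>0$, the spectrum of $\Lambda$ contains $[\eta_{\min}^3/(3\alpha),\,\eta_{\max}^3/(3\alpha)]$. In particular, $\spec\Lambda=[1/\kappa,1]$ for flat bathymetry and the coefficients \eqref{eq:flat}.
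\end{proposition}

The proof is in Appendix~\ref{app:spec}.

\subsection{Time Grids and Zero-stability}
A grid is a sequence $0=t_0<t_1<\cdots$ with steps $\dt_n=t_n-t_{n-1}$. A finite grid is extended by repeating its last step. For $K,\omega\ge1$ we use the families
\begin{align*}
\mQ(K)&:\quad\dt_n\le K\dt_j\quad\text{for all }j,n\ge1,\\
\mT(K,\omega)&:\quad\dt_n\le K\omega^{n-j}\dt_j\quad\text{for all }1\le j\le n .
\end{align*}
The grids in $\mQ(K)$ are quasi-uniform, and $\mQ(K)\subset\mT(K,1)$. The family $\mT(1,\omega)$ consists of all grids with $\dt_{n+1}/\dt_n\le\omega$. A larger $K$ also admits sudden increases, so that $\omega$ bounds only the average growth. Steps in $\mT(K,\omega)$ may decrease arbitrarily fast.

As in \cite[\S5.4]{FSC}, zero-stability is tested on the \emph{frozen problem}. In it $\Lambda$ is independent of time, and $\vec U(t)=\mG\vu^*(t)$ is prescribed. A method receives starting values $\vu_0,\dots,\vu_{s-1}$ and produces $\vu_n$, with error $\ve_n=\vu_n-\vu^*(t_n)$.

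\begin{definition}\label{def:zs}
A method is \emph{zero-stable with order $p$} on a family of grids if there is a constant $C$ such that
\[
\sup_n\|\ve_n\|\le C\max_{j<s}\|\ve_j\|
\]
for every grid in the family, every $V$-valued polynomial $\vu^*$ of degree less than $p$, and all starting values.
\end{definition}

For a linear scheme this combines the two usual requirements: the scheme reproduces polynomials of degree less than $p$, and its homogeneous recurrence is uniformly bounded. The definition also makes sense for nonlinear methods such as truncated conjugate gradients.

\section{Zero-stability of SBDF2 with Variable Steps}\label{sec:sbdf}
Denote the preconditioned residual by
\begin{equation}\label{eq:res}
\vr_n\equiv\mA^{-1}\big(\vec U_n-\mathcal G_{\eta_n,h}\vu_n\big).
\end{equation}
With the variable step coefficients of \cite{WangRuuth}, the SBDF2 update of the constraint in \cite{FSC} becomes
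\begin{equation}\label{eq:sbdf}
\vu_{n+1}=(1+\omega_n)(\vu_n+\vr_n)-\omega_n(\vu_{n-1}+\vr_{n-1}),\qquad\omega_n=\dt_{n+1}/\dt_n .
\end{equation}

\begin{theorem}\label{thm:sbdf}
Assume \eqref{eq:spec}.
\begin{enumerate}
\item[(a)] If $(K-1)\sqrt K\le\pi/(2\sqrt\kappa)$, then \eqref{eq:sbdf} is zero-stable with order two on $\mQ(K)$.
\item[(b)] Let $k\ge2$ be an integer with $\sin^2(\frac{\pi}{2k})\in\spec\Lambda$. After a first step $\tau$, let the grid alternate between $k$ steps of size $\tau$ and $k$ steps of size $K\tau$. For $\ve_0=\ve_1$, the map $\ve_0\mapsto\ve_{1+2kl}$ has norm at least $\big(K\cos^{2k}(\frac{\pi}{2k})\big)^l$.
\end{enumerate}
If $\spec\Lambda=[1/\kappa,1]$, the supremum of the $K$ for which \eqref{eq:sbdf} is zero-stable on $\mQ(K)$ is therefore
\begin{equation}\label{eq:Kstar}
1+\frac{\pi}{2\sqrt\kappa}+O(\kappa^{-1})\qquad(\kappa\to\infty).
\end{equation}
\end{theorem}

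The proof is in Appendix~\ref{app:sbdf}. On a spectral component $\lambda\ll1$, the error oscillates with frequency about $\sqrt\lambda$ per step and is damped by only about $\lambda/2$ per step. A weak modulation of the step at twice this frequency overcomes the damping. For an example that can be checked by hand, take $\lambda=\frac12$, $k=2$ and $K=5$. The errors are $1,1,\frac12,0,-\frac54,-\frac54,\dots$.

\begin{remark}[Steadily growing steps]\label{rmk:geom}
If $\omega_n\equiv\omega$, the characteristic roots of \eqref{eq:sbdf} have product $(1-\lambda)\omega$. When $1/\kappa\in\spec\Lambda$, SBDF2 is thus also unstable for $\omega>\kappa/(\kappa-1)$. \rend
\end{remark}

\section{A Linearly Implicit Scheme for Variable Steps}\label{sec:scheme}

\subsection{Least Squares Extrapolation with a Fixed Gain}
Fix $p\ge2$, and let $\Pi$ be the real polynomials of degree less than $p$. Attach weights to the grid points by $w_0=\dots=w_{p-1}=1$ and
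\begin{equation}\label{eq:weights}
w_{n+1}=(\rho^{-2}-1)\,\ell_n(t_{n+1}),\qquad
\ell_n(t)\equiv\min\Big\{\sum_{j=0}^nw_jq(t_j)^2\ :\ q\in\Pi,\ q(t)=1\Big\},
\end{equation}
for $n\ge p-1$. In terms of a column $v(t)$ of basis polynomials for $\Pi$,
\begin{equation}\label{eq:gram}
1/\ell_n(t)=v(t)^TH_n^{-1}v(t),\qquad H_n=\sum_{j=0}^nw_jv(t_j)v(t_j)^T .
\end{equation}

For a sequence $y=(y_0,y_1,\dots)$ and $n\ge p-1$, let $q_n\in\Pi$ minimize $\sum_{j\le n}w_j|y_j-q(t_j)|^2$. Define the extrapolation operator $E$ by
\[
(Ey)_n=y_n\quad(n<p),\qquad\quad(Ey)_n=q_{n-1}(t_n)\quad(n\ge p).
\]
This is a lower triangular scalar matrix, so it also acts on sequences in $V$.

The weights are chosen so that each new datum moves the fit by a fixed fraction of the prediction error. Let $\phi_n$ be the minimizer defining $\ell_{n-1}(t_n)$. The proof of Lemma~\ref{lem:contr} shows that
\begin{equation}\label{eq:update}
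q_n=q_{n-1}+(1-\rho^2)\big(y_n-q_{n-1}(t_n)\big)\phi_n\qquad(n\ge p).
\end{equation}

\subsection{The Scheme and its Zero-stability}
Given $\vu_0,\dots,\vu_{p-1}$ and the residuals \eqref{eq:res}, the scheme is
\begin{equation}\label{eq:scheme}
\boxed{\ \vu_n=\Big(E\big[\vu+\sqrt\kappa\,\vr+\tfrac14(\sqrt\kappa-1)^2E\vr\big]\Big)_n\qquad(n\ge p).\ }
\end{equation}
The right side involves only earlier steps, and each step requires one solve with $\mA$. By \eqref{eq:update}, the memory consists of two fitted polynomials, that is $2p$ vectors, and the $p\times p$ matrix $H_n$. Setting $\kappa=1$ in \eqref{eq:scheme} and replacing $E$ by two-point extrapolation gives back \eqref{eq:sbdf}.

\begin{theorem}\label{thm:stab}
Assume \eqref{eq:spec}, and apply \eqref{eq:scheme} to the frozen problem with $\vu^*$ a polynomial of degree less than $p$. On every grid,
\begin{equation}\label{eq:anygrid}
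\|\ve_n\|\le p\,\kappa^2(n+1)\,w_n^{-1/2}\max_{j<p}\|\ve_j\| .
\end{equation}
Let $K\ge1$ and $1\le\omega<\omega_p^\star=\rho^{-2/(p(p-1))}$, so that $\beta_\star\equiv\rho^{1/p}\omega^{(p-1)/2}<1$. For each $\beta\in(\beta_\star,1)$ there is a constant $C=C(p,\kappa,K,\omega,\beta)$ such that
\begin{equation}\label{eq:decay}
\|\ve_n\|\le C\beta^n\max_{j<p}\|\ve_j\|
\end{equation}
on every grid in $\mT(K,\omega)$. In particular, the scheme is zero-stable with order $p$ on $\mT(K,\omega)$, uniformly in the spatial mesh.
\end{theorem}

The proof is in Appendix~\ref{app:stab}. It rests on two properties of the weights. On every grid, $\rho(I-E)$ is a contraction in the weighted $\ell^2$ norm. Also, $\det H_n$ grows by exactly $\rho^{-2}$ per step, and for $\omega<\omega_p^\star$ this forces the weights to grow exponentially.

\begin{remark}[Several solves per step]\label{rmk:m}
Let $T_m$ be the Chebyshev polynomial of degree $m$, and set
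\[
P_m(\lambda)=\frac{T_m(\xi(0))-T_m(\xi(\lambda))}{T_m(\xi(0))+1},\qquad
\xi(\lambda)=\frac{\kappa+1-2\kappa\lambda}{\kappa-1}.
\]
Since $T_m(\xi(0))=\frac12(\rho^m+\rho^{-m})$, the polynomial $P_m$ maps $[1/\kappa,1]$ into $[1/\kappa_m,1]$, where $\sqrt{\kappa_m}=(1+\rho^m)/(1-\rho^m)$. Also $P_m(0)=0$. Multiplying the preconditioned constraint by $\Lambda^{-1}P_m(\Lambda)$, a polynomial of degree $m-1$ in $\Lambda$, gives an equivalent constraint whose residual costs $m$ solves. The results of this section apply to it with $(\kappa,\rho)$ replaced by $(\kappa_m,\rho^m)$. \rend
\end{remark}

\subsection{Convergence for the Nonlinear Equations}
With $\vy=(\eta,\vec U)$, a spatial discretization of \eqref{eq:sgn} is a differential algebraic equation
\begin{equation}\label{eq:dae}
\vy'=\mathcal F(\vy,\vu),\qquad\Lambda(\vy)\vu=\vec b(\vy),
\end{equation}
where $\vec b(\vy)=\mA^{-1}\vec U$. We compute $\vu_n$ from \eqref{eq:scheme} with $\vr_n=\vec b(\vy_n)-\Lambda(\vy_n)\vu_n$. We compute $\vy_n$ by the variable step Adams-Bashforth method. That is, $\vy_n-\vy_{n-1}$ is the integral over $[t_{n-1},t_n]$ of the polynomial interpolating $\mathcal F(\vy_j,\vu_j)$ for $n-p\le j<n$.

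\begin{theorem}\label{thm:conv}
Let $\vy$ take values in a Banach space, and let \eqref{eq:dae} have a solution $\vy^*\in C^{p+1}[0,T]$, $\vu^*\in C^p[0,T]$. Assume that $\mathcal F,\Lambda,\vec b$ are Lipschitz in a neighborhood of this solution, and that each $\Lambda(\vy^*(t))$ is self-adjoint and satisfies \eqref{eq:spec}. Let $K\ge1$ and $1\le\omega<\omega_p^\star$.

There are $C,\epsilon_0>0$ with the following property. If a grid in $\mT(K,\omega)$ has steps at most $\dt\le\epsilon_0$, and the $p$ starting values of $\vy$ and $\vu$ have errors at most $\epsilon\le\epsilon_0$, then
\[
\|\vy_n-\vy^*(t_n)\|+\|\vu_n-\vu^*(t_n)\|\le C(\epsilon+\dt^p)\qquad(t_n\le T).
\]
\end{theorem}

The proof is in Appendix~\ref{app:conv}. For the Fourier discretization of \cite{FSC}, the maps $\mathcal F,\Lambda,\vec b$ are polynomial. The theorem therefore applies to every semi-discrete solution with positive depth, with constants that may depend on the mesh.

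\begin{remark}[The linearized equations]
Linearizing \eqref{eq:sgn} about rest gives $\zeta_t=-\nabla\cdot(h\vu)$, $\vec U_t=-h\nabla\zeta$ and $\mathcal G_{h,h}\vu=\vec U$. If $h$ is Lipschitz and $h_{\min}>0$, the right sides are bounded linear maps for $(\zeta,\vec U)\in L^2\times H_{\rm div}'$ and $\vu\in H_{\rm div}$. Theorem~\ref{thm:conv} then applies directly to the PDE. \rend
\end{remark}

\section{Optimality of the Step Growth Limit}\label{sec:opt}
One might hope to pass $\omega_p^\star$ by storing more history, or by choosing coefficients adaptively. The following class allows both.

\begin{definition}\label{def:span}
For the frozen problem, let $V_0$ be the span of the starting values and all the vectors $\mA^{-1}\vec U(t)$. An \emph{$m$-solve method} is one for which $\vu_n\in V_{mn}$ for all $n$, where
\[
V_{i+1}=V_i+\spn\{\Lambda\vv_i\}\quad\text{for some }\vv_i\in V_i .
\]
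The choices of $\vv_i$ and $\vu_n$ may depend in any way on $\Lambda$, the data and the entire grid.
\end{definition}

This class contains the linearly implicit schemes of \cite{FSC} and those of \S\ref{sec:scheme}. It also contains preconditioned conjugate gradients with a fixed iteration count, started from extrapolated or projected guesses \cite{ACW,Fischer}.

\begin{theorem}\label{thm:barrier}
Let $\Lambda$ be bounded and self-adjoint with $\spec\Lambda\supseteq[1/\kappa,1]$. Let $p\ge2$, $m,s\ge1$ and $\omega\ge1$, and take the grid $\dt_j=\tau\omega^{j-1}$. There is a constant $c=c(p,s,\kappa,\omega)>0$ with the following property. For each $n\ge p-1$ there is a polynomial $\vu^*$ of degree less than $p$, with $\|\vu^*(t_j)\|\le1$ for $j<s$, such that every $m$-solve method with zero starting values satisfies
\[
\max_{n-p<j\le n}\|\ve_j\|\ge c\,\big(\rho^{m/p}\omega^{(p-1)/2}\big)^n .
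\]
\end{theorem}

The proof is in Appendix~\ref{app:barrier}. For $m=1$ the theorem shows that the rate $\beta_\star$ in Theorem~\ref{thm:stab} cannot be lowered. Combining it with Proposition~\ref{prop:spec}, Theorem~\ref{thm:stab} and Remark~\ref{rmk:m} answers the question of the Introduction.

\begin{corollary}\label{cor:sharp}
Let $V=H_{\rm div}(\Omega)$, let the bathymetry be flat, and let $\eta\in C(\overline\Omega)$ be positive and nonconstant. Take the coefficients \eqref{eq:flat}, and for $p\ge2$ and $m\ge1$ set
\[
\omega^\star_{p,m}=\left(\frac{\eta_{\max}^{3/2}+\eta_{\min}^{3/2}}{\eta_{\max}^{3/2}-\eta_{\min}^{3/2}}\right)^{\frac{2m}{p(p-1)}} .
\]
There is an $m$-solve method that is zero-stable with order $p$ on $\mT(K,\omega)$ for every $K\ge1$ and $1\le\omega<\omega^\star_{p,m}$. If $\omega>\omega^\star_{p,m}$, no $m$-solve method is zero-stable with order $p$ even on $\mT(1,\omega)$.
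\end{corollary}

The exponent has a simple interpretation. When the step grows by $\omega$, an error in the $k$th Taylor coefficient of the velocity is magnified by $\omega^k$. The product over $k<p$ is $\omega^{p(p-1)/2}$, and each solve can offset one factor $1/\rho$ of it. Table~\ref{tab:values} evaluates the formulas.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c||c|c||c|c|c|}
\hline
& & \multicolumn{2}{c||}{SBDF2 on $\mQ(K)$} & \multicolumn{3}{c|}{Scheme \eqref{eq:scheme}, any $K$}\\
$\eta_{\max}/\eta_{\min}$ & $\kappa$ & stable & unstable & $\omega_2^\star$ & $\omega_3^\star$ & $\omega_4^\star$\\ \hline
2 & 8 & $K\le1.45$ & $K\ge1.89$ & 2.094 & 1.279 & 1.131\\
4 & 64 & $K\le1.18$ & $K\ge1.23$ & 1.286 & 1.087 & 1.043\\
10 & 1000 & $K\le1.048$ & $K\ge1.052$ & 1.065 & 1.021 & 1.011\\ \hline
\end{tabular}
\caption{Thresholds for flat bathymetry and continuous depth. The unstable values come from Theorem~\ref{thm:sbdf}(b) with $k=4,12,49$.}\label{tab:values}
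\end{table}

\begin{remark}[Other coefficients and variable bathymetry]
Rescaling $\Lambda$ does not change the spaces $V_i$. By Proposition~\ref{prop:spec}, the negative half of Corollary~\ref{cor:sharp} therefore holds for every $h\in C^1(\overline\Omega)$ and every $\sigma,\alpha>0$. For variable bathymetry the positive half uses the larger $\kappa$ of \S\ref{sec:background}, so a gap remains in that case. \rend
\end{remark}

\begin{remark}[Scope of the lower bound]
Theorem~\ref{thm:barrier} concerns the PDE operators. On one fixed mesh, a method with unlimited memory can eventually solve the constraint exactly. Also, as with Grigorieff's bound, the forced amplification is a power of the total step increase $\dt_n/\dt_1$. This is milder than Theorem~\ref{thm:sbdf}(b), where errors grow exponentially although the steps stay comparable. \rend
\end{remark}

\section{Discussion and Conclusions}
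One solve per step is compatible with any order and with irregular time steps. What it limits is the sustained growth of the step. For flat bathymetry and continuous depth, that limit is an explicit function of the depth contrast. SBDF2 falls well short of it. For large $\kappa$ it fails on nearly uniform grids, and its growth factor is at most $1+O(1/\kappa)$ by Remark~\ref{rmk:geom}, whereas $\omega_2^\star=1+2/\sqrt\kappa+O(1/\kappa)$.

We have not decided the endpoint $\omega=\omega_p^\star$, and the nonlinear convergence result is not uniform in the spatial mesh. The constants have not been optimized, and we report no simulations. The efficiency of \eqref{eq:scheme} in an adaptive code remains to be measured.

\appendix

\section{Proof of Proposition~\ref{prop:spec}}\label{app:spec}
Fix $\vx_0\in\Omega$ and put $\lambda=\eta(\vx_0)^3/(3\alpha)$. Write $\frac12\eta^2\nabla h(\vx_0)=a\vec\nu$ with $|\vec\nu|=1$. Let $\chi$ be smooth, supported in a small ball about $\vx_0$, with $\|\chi\|_{L^2}=1$. Set
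\[
\psi_k=k^{-1}\chi\sin(k\,\vec\nu\cdot\vx),\qquad\vu_k=\psi_k\vec\nu .
\]
As $k\to\infty$, the functions $\psi_k$ and $(\nabla\cdot\vu_k)\vec\nu-\nabla\psi_k$ tend to zero in $L^2$, while $\|\nabla\cdot\vu_k\|_{L^2}^2\to\frac12$. Hence $\|\vu_k\|^2\to\alpha/2$. Uniformly for $\|\vv\|\le1$,
\[
\int_\Omega(\nabla\cdot\vu_k)\,\vec\nu\cdot\vv\du\vx=-\int_\Omega\psi_k\nabla\cdot\vv\du\vx+o(1)=o(1).
\]
All terms of $B$ and $A$ in which $\vu_k$ is not differentiated are also $o(1)$. Therefore
\[
B[\vu_k,\vv]-\lambda A[\vu_k,\vv]=\int_\Omega(\nabla\cdot\vu_k)\Big[\tfrac13\big(\eta^3-\eta(\vx_0)^3\big)\nabla\cdot\vv+\big(\tfrac12\eta^2\nabla h-a\vec\nu\big)\cdot\vv\Big]\du\vx+o(1).
\]
By continuity, $\limsup_k\|(\Lambda-\lambda)\vu_k\|$ is arbitrarily small when the ball is small. Thus $\lambda\in\spec\Lambda$. The result follows because $\Omega$ is connected and the spectrum is closed. \qed

\section{Proof of Theorem~\ref{thm:sbdf}}\label{app:sbdf}
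\emph{Step 1: Reduction to a rotation.} The scheme reproduces linear functions, and $\vr_n=-\Lambda\ve_n$. Thus $\ve_n$ is obtained by applying polynomials in $\Lambda$ to $\ve_0$ and $\ve_1$. By the spectral theorem it suffices to study the scalar recurrence
\[
e_{n+1}=\cos^2\theta\,\big(e_n+\omega_n(e_n-e_{n-1})\big),\qquad\sin^2\theta\in\spec\Lambda,\quad0<\theta\le\pi/2 .
\]
Put $g_n=\cot\theta\,(e_n-e_{n-1})/\dt_n$. Substitution gives
\begin{equation}\label{eq:rot}
\begin{pmatrix}e_{n+1}\\g_{n+1}\end{pmatrix}=\cos\theta\,\exp\big(\theta J(\dt_{n+1})\big)\begin{pmatrix}e_n\\g_n\end{pmatrix},\qquad
J(\tau)=\begin{pmatrix}0&\tau\\-1/\tau&0\end{pmatrix}.
\end{equation}
Here $\exp(\theta J)=I\cos\theta+J\sin\theta$, since $J^2=-I$.

\emph{Step 2: Stability.} Rescale time so that all steps lie in $[K^{-1/2},K^{1/2}]$. Apart from the factor $\cos^n\theta$, taking $n$ steps of \eqref{eq:rot} amounts to solving $\dot z=J(\tau)z$ for a time $n\theta$, with $\tau$ piecewise constant. Writing $z=a(\cos\varphi,-\sin\varphi)^T$, we find
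\[
\dot a/a=-\tfrac12(\tau-\tau^{-1})\sin2\varphi,\qquad
\dot\varphi=\tau\sin^2\varphi+\tau^{-1}\cos^2\varphi\in[K^{-1/2},K^{1/2}].
\]
Hence $|\mathrm d\log a/\mathrm d\varphi|\le\frac12(K-1)|\sin2\varphi|$, and $\varphi$ advances by at most $n\theta\sqrt K$. The integral of $|\sin2\varphi|$ over an interval of length $L$ is at most $2L/\pi+1$. Since $\cos\theta\le e^{-\theta^2/2}$,
\[
|(e_{n+1},g_{n+1})|\le\exp\Big(\frac{K-1}2+n\theta\Big[\frac{(K-1)\sqrt K}{\pi}-\frac\theta2\Big]\Big)\,|(e_1,g_1)| .
\]
Under the hypothesis of (a) the bracket is nonpositive, because $\theta\ge\sin\theta\ge\kappa^{-1/2}$. Also $|g_1|\le\sqrt{\kappa K}(|e_0|+|e_1|)$. This proves (a).

\emph{Step 3: Instability.} For $\theta=\pi/(2k)$, one period of the grid in (b) has the matrix
\[
\cos^{2k}\theta\;J(K\tau)J(\tau)=-\cos^{2k}\theta\,\diag(K,1/K).
\]
As $e_0=e_1$ gives $g_1=0$, this proves (b).

For \eqref{eq:Kstar}, take the largest $k$ with $\sin^2(\frac\pi{2k})\ge1/\kappa$. Then $k=\frac\pi2\sqrt\kappa+O(1)$, and
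\[
\cos^{-2k}\Big(\frac{\pi}{2k}\Big)=1+\frac{\pi^2}{4k}+O(k^{-2})=1+\frac{\pi}{2\sqrt\kappa}+O(\kappa^{-1}).
\]
The largest $K$ allowed in (a) has the same expansion. \qed

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
Let $N=I-E$ and $Z=\rho N$. These matrices are lower triangular and annihilate samples of polynomials in $\Pi$. Their rows with index less than $p$ vanish, and $Z_{nn}=\rho$ for $n\ge p$.

\begin{lemma}[Bounds valid on every grid]\label{lem:contr}
For $x\in[-1,1]$, let $R(x)=(I-2xZ+Z^2)^{-1}$. Its entries are continuous in $x$, and for $j\le n$,
\begin{equation}\label{eq:entries}
|Z_{nj}|\le\sqrt{w_j/w_n},\qquad|R_{nj}(x)|\le\kappa\,(n-j+1)\sqrt{w_j/w_n}.
\end{equation}
\end{lemma}

\begin{proof}
The diagonal entries of $I-2xZ+Z^2$ are at least $(1-\rho)^2$. This gives existence and continuity.

\emph{Step 1: A contraction.} For a real sequence $y$, let $\mathcal E_n=\min_{q\in\Pi}\sum_{j\le n}w_j|y_j-q(t_j)|^2$, so that $\mathcal E_{p-1}=0$. For $n\ge p$ write $q=q_{n-1}+\tilde q$. By the normal equations, the terms with $j<n$ sum to $\mathcal E_{n-1}+\sum_{j<n}w_j\tilde q(t_j)^2$. For a given value $a=\tilde q(t_n)$, the best choice is $\tilde q=a\phi_n$. With $\ell=\ell_{n-1}(t_n)$ we obtain
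\[
\mathcal E_n-\mathcal E_{n-1}=\min_a\Big[\ell a^2+w_n\big((Ny)_n-a\big)^2\Big]=\frac{\ell w_n}{\ell+w_n}(Ny)_n^2=w_n(Zy)_n^2 ,
\]
because $\ell/(\ell+w_n)=\rho^2$. The minimizer is $a=(1-\rho^2)(Ny)_n$, which proves \eqref{eq:update}. Summing gives
\[
\sum_{j\le n}w_j(Zy)_j^2=\mathcal E_n\le\sum_{j\le n}w_jy_j^2 .
\]
With $W=\diag(w_j)$, every leading finite section of $\hat Z=W^{1/2}ZW^{-1/2}$ is therefore a contraction. The first bound in \eqref{eq:entries} follows.

\emph{Step 2: The inverse.} We use a matrix form of Carath\'eodory's coefficient inequality. On a finite section, let $|z|=1$ and $Q=(I-z\hat Z)^{-1}$. Then
\[
Q+Q^*-I=Q^*(I-\hat Z^*\hat Z)Q\succeq0 .
\]
The diagonal entries of this matrix are $1$ or $(1-\rho^2)/|1-z\rho|^2$. Both are at most $(1+\rho)/(1-\rho)=\sqrt\kappa$. Its entries below the diagonal are those of $Q$, so semidefiniteness gives $|Q_{nj}|\le\sqrt\kappa$ for $j<n$. Also $|Q_{nn}|\le(1-\rho)^{-1}\le\sqrt\kappa$.

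For $x=\operatorname{Re}z$ we have $I-2x\hat Z+\hat Z^2=(I-z\hat Z)(I-\bar z\hat Z)$. Multiplying the two triangular inverses gives the second bound.
\end{proof}

\begin{lemma}[Lagrange polynomials]\label{lem:lagrange}
Take a grid in $\mT(K,\omega)$ and $j\ge p-1$. In the variable $x=(t-t_j)/\dt_j$, the Lagrange basis polynomials for $t_{j-p+1},\dots,t_j$ have coefficients bounded in terms of $p,K,\omega$.
\end{lemma}

\begin{proof}
Each is a product of $p-1$ factors $(x\dt_j+t_j-t_b)/(t_a-t_b)$. With $c=\min(a,b)+1$ we have $|t_a-t_b|\ge\dt_c$. Both $\dt_j$ and $t_j-t_b$ are sums of at most $p$ steps $\dt_i$ with $c\le i\le j$. Each is therefore at most $pK\omega^p\dt_c$.
\end{proof}

\begin{lemma}[Growth of the weights]\label{lem:growth}
If $\beta_\star<\beta<1$, there is a constant $C=C(p,\kappa,K,\omega,\beta)$ such that $\sqrt{w_j/w_n}\le C\beta^{n-j}$ for all $j\le n$, on every grid in $\mT(K,\omega)$.
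\end{lemma}

\begin{proof}
\emph{Step 1: An upper bound on the growth.} We claim that
\begin{equation}\label{eq:upgrowth}
w_{n+1}\le\rho^{-2}w_n\qquad(n\ge0).
\end{equation}
This is clear for $n<p-1$. For $n\ge p-1$, \eqref{eq:gram} gives $1/\ell_n=\sum_{k<p}\pi_k^2$, where $\pi_k$ are the orthonormal polynomials of the measure $\sum_{j\le n}w_j\delta_{t_j}$. Their zeros are real and lie in $[t_0,t_n]$ \cite[\S3.3]{Szego}. Hence $\ell_n(t_{n+1})\le\ell_n(t_n)$. Now $\ell_{p-1}(t_{p-1})=1=w_{p-1}$, and for $n\ge p$,
\[
\ell_n(t_n)=\ell_{n-1}(t_n)+w_n=w_n/(1-\rho^2).
\]
Inserting these values in \eqref{eq:weights} proves \eqref{eq:upgrowth}.

\emph{Step 2: The Gram matrix.} Fix $j\ge p-1$, and use the basis $v=(1,x,\dots,x^{p-1})^T$ with $x=(t-t_j)/\dt_j$. By \eqref{eq:upgrowth}, the weights $w_{j-p+1},\dots,w_j$ are at least $\rho^{2p}w_j$. By Lemma~\ref{lem:lagrange}, the coefficients of $q\in\Pi$ are controlled by its values at the corresponding nodes. Thus
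\begin{equation}\label{eq:Hlower}
H_j\succeq c_0w_jI,\qquad c_0=c_0(p,\kappa,K,\omega)\in(0,1].
\end{equation}
For $n\ge p$, the formula for the determinant of a rank one update gives
\begin{equation}\label{eq:det}
\det H_n/\det H_{n-1}=1+w_n/\ell_{n-1}(t_n)=\rho^{-2}.
\end{equation}

\emph{Step 3: Every long window contains a large weight.} For an integer $L\ge1$, let $S=H_{j+L}-H_j\succeq0$ and $M=\max_{j\le i\le j+L}w_i/w_j\ge1$. At the nodes $t_{j+1},\dots,t_{j+L}$ we have $0<x\le KL\omega^L$. Hence $S_{kk}\le LMw_j(KL\omega^L)^{2k}$ for $0\le k<p$. By \eqref{eq:det}, \eqref{eq:Hlower} and Hadamard's inequality,
\[
\rho^{-2L}=\det\big(I+S^{1/2}H_j^{-1}S^{1/2}\big)\le\det\Big(I+\frac{S}{c_0w_j}\Big)\le\prod_{k=0}^{p-1}\frac{2LM}{c_0}(KL\omega^L)^{2k}.
\]
Taking $p$th roots yields
\[
M\ge\tfrac12c_0K^{1-p}L^{-p}\beta_\star^{-2L}.
\]
Since $\beta>\beta_\star$, we can fix $L$, independently of $j$ and the grid, so that $M\ge\beta^{-2L}>1$.

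\emph{Step 4: Iteration.} By Step 3, each $j\ge p-1$ has a successor $j'\in(j,j+L]$ with $w_{j'}\ge\beta^{-2(j'-j)}w_j$. Follow successors from $j$ to the first index $n'\ge n$. Then $n'<n+L$, and \eqref{eq:upgrowth} gives
\[
w_n\ge\rho^{2L}w_{n'}\ge\rho^{2L}\beta^{-2(n-j)}w_j .
\]
The indices $j<p-1$ only change the constant, since $w_j=w_{p-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We derive the error equation in a form that also serves in Appendix~\ref{app:conv}. Write $\vu_n^*=\vu^*(t_n)$, and suppose that
\begin{equation}\label{eq:defect}
\vr_n=\Lambda_n(\vu_n^*-\vu_n+\vd_n),
\end{equation}
where $\vd_n\in V$ and each $\Lambda_n$ is self-adjoint and satisfies \eqref{eq:spec}. We have
\[
\sqrt\kappa=\frac{1-\rho^2}{(1-\rho)^2},\qquad\tfrac14(\sqrt\kappa-1)^2=\frac{\rho^2}{(1-\rho)^2}.
\]
In the rows $n\ge p$, the scheme \eqref{eq:scheme} therefore reads
\[
(1-\rho)^2N\vu=(I-N)(I-\rho^2N)\vr .
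\]
Substitute $\vu_n=\vu_n^*+\vd_n-\Lambda_n^{-1}\vr_n$, and let $X=\diag(X_n)$ with
\[
X_n=\frac{1+\rho^2-(1-\rho)^2\Lambda_n^{-1}}{2\rho}=\frac{\kappa+1-2\Lambda_n^{-1}}{\kappa-1}.
\]
Each $X_n$ is self-adjoint with spectrum in $[-1,1]$. Since the first $p$ rows of $Z$ vanish, we obtain
\begin{equation}\label{eq:error}
(I-2ZX+Z^2)\vr=\vf,\qquad
\vf_n=\begin{cases}\vr_n,&n<p,\\(1-\rho)^2\big(N(\vu^*+\vd)\big)_n,&n\ge p.\end{cases}
\end{equation}

In the frozen problem, $X_n=X_0$, $\vd=0$ and $N\vu^*=0$. Thus $\vr_n=\sum_{j<p}R_{nj}(X_0)\vr_j$. By the spectral theorem, the bound \eqref{eq:entries} holds for $\|R_{nj}(X_0)\|$. Since $\|\vr_j\|\le\|\ve_j\|\le\kappa\|\vr_j\|$, this proves \eqref{eq:anygrid}. For \eqref{eq:decay}, apply Lemma~\ref{lem:growth} with a rate strictly between $\beta_\star$ and $\beta$, which absorbs the factor $n+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
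Constants $C$ below are independent of the grid in $\mT(K,\omega)$. By Lemma~\ref{lem:growth}, for each fixed $k$,
\begin{equation}\label{eq:moments}
\sum_{j\le n}(n-j+1)^k\sqrt{w_j/w_n}\le C .
\end{equation}
Put $\Lambda_n=\Lambda(\vy^*(t_n))$ and $\ve_n=\vu_n-\vu^*(t_n)$.

\emph{Step 1: The constraint with arbitrary defects.} Suppose that \eqref{eq:scheme} is run with residuals of the form \eqref{eq:defect}. We claim that, for small $\dt$ and $n\ge p$,
\begin{equation}\label{eq:track}
\max_{j\le n}\|\ve_j\|\le C\Big(\epsilon+\dt^p+\max_{j<n}\|\vd_j\|\Big).
\end{equation}
The left side does not depend on $\vd_n$, so we may set $\vd_n=0$.

To estimate $(N\vu^*)_i$, subtract from $\vu^*$ its Taylor polynomial of degree $p-1$ at $t_i$. The remainder at $t_j$ is at most $C(i-j)^p\dt^p$. Then \eqref{eq:entries} and \eqref{eq:moments} give $\|(N\vu^*)_i\|\le C\dt^p$. They also give $\|(N\vd)_i\|\le C\max_{j\le i}\|\vd_j\|$. Hence $\max_{i\le n}\|\vf_i\|$ is bounded by the right side of \eqref{eq:track}.

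Now fix $i\le n$ and freeze the coefficient in \eqref{eq:error} at $X_i$:
\[
(I-2ZX_i+Z^2)\vr=\vf+2Z(X-X_i)\vr .
\]
Applying $R(X_i)$ and taking row $i$ gives
\[
\vr_i=\sum_{j\le i}R_{ij}(X_i)\vf_j+2\sum_{j\le i}\big(R(X_i)Z\big)_{ij}(X_j-X_i)\vr_j .
\]
By \eqref{eq:entries}, $\|(R(X_i)Z)_{ij}\|\le\kappa(i-j+1)^2\sqrt{w_j/w_i}$. Also $\|X_j-X_i\|\le C(i-j)\dt$, because $\Lambda(\vy^*(t))^{-1}$ is Lipschitz in $t$. So \eqref{eq:moments} yields
\[
\max_{i\le n}\|\vr_i\|\le C\max_{i\le n}\|\vf_i\|+C\dt\max_{i\le n}\|\vr_i\| .
\]
For small $\dt$ the last term is absorbed. Since $\ve_j=\vd_j-\Lambda_j^{-1}\vr_j$, this proves \eqref{eq:track}.

\emph{Step 2: The coupled system.} Let $a_n=\max_{j\le n}\|\vy_j-\vy^*(t_j)\|$. Let $n\ge p$, and assume inductively that the iterates with index less than $n$ lie in a fixed bounded neighborhood of the solution where the Lipschitz bounds hold. The computed residuals have the form \eqref{eq:defect} with
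\[
\vd_j=\Lambda_j^{-1}\Big[\vec b(\vy_j)-\vec b(\vy^*(t_j))-\big(\Lambda(\vy_j)-\Lambda_j\big)\vu_j\Big].
\]
Thus $\|\vd_j\|\le Ca_j$ for $j<n$, and \eqref{eq:track} gives $\max_{j\le n}\|\ve_j\|\le C(\epsilon+\dt^p+a_{n-1})$.

Since $\dt_n\le K\omega\dt_{n-1}$, Lemma~\ref{lem:lagrange} bounds the Adams-Bashforth basis polynomials on $[t_{n-1},t_n]$. The interpolation error of $(\vy^*)'$ on that interval is at most $C\dt^p$. Consequently
\[
a_n\le a_{n-1}+C\dt_n\big(a_{n-1}+\epsilon+\dt^p\big).
\]
The discrete Gronwall inequality gives $a_n\le e^{CT}(2\epsilon+\dt^p)$, and the bound on $\ve_n$ follows. For small $\epsilon_0$ the $n$th iterate stays in the neighborhood, which closes the induction. \qed

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}
Replacing $t$ by $t/\tau$, we may assume that $\tau=1$. Fix $n\ge p-1$.

\emph{Step 1: An inequality of Bernstein-Walsh type.} Let
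\[
\lambda(z)=\frac{(1-\rho)^2z}{(z-\rho)(1-\rho z)} .
\]
On the unit circle, $\lambda(z)=(1-\rho)^2/|1-\rho z|^2$, which covers $[1/\kappa,1]$. Let $\mu$ be the image under this map of the uniform probability measure on the circle.

If $D$ is a polynomial of degree at most $d$, then $\big(\frac{z-\rho}{1-\rho z}\big)^dD(\lambda(z))$ is analytic on the closed unit disk. Its modulus is $|D(\lambda(z))|$ on the circle and $\rho^d|D(0)|$ at the origin. The logarithm of the modulus is subharmonic, so
\begin{equation}\label{eq:BW}
\rho^d|D(0)|\le\exp\int\log|D|\du\mu .
\end{equation}

\emph{Step 2: The data.} Partition $[1/\kappa,1]$ into short intervals $I_a$, and choose $p$ disjoint open subintervals $I_{a,0},\dots,I_{a,p-1}$ in each. They lie in $\spec\Lambda$, so the spectral subspace of each $I_{a,k}$ contains a unit vector $\vec z_{a,k}$. Put
\[
\vc_k=\sum_a\mu(I_a)^{1/2}\vec z_{a,k}\qquad(0\le k<p).
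\]
These unit vectors lie in mutually orthogonal invariant subspaces of $\Lambda$. The spectral measure of each gives mass $\mu(I_a)$ to $I_a$, so its moments tend to those of $\mu$ as the partition is refined. The moment matrices of $\mu$ are positive definite. For a sufficiently fine partition we therefore have
\begin{equation}\label{eq:gramlower}
\Big\|\sum_{k<p}Q_k(\Lambda)\vc_k\Big\|^2\ge\frac14\int\sum_{k<p}Q_k^2\du\mu
\end{equation}
for all real polynomials $Q_k$ of degree at most $mn+1$.

Let $v(t)=(1,t,\dots,t^{p-1})^T$ and $\gamma=\max_{j<s}|v(t_j)|$. Choose $\vu^*(t)=\gamma^{-1}\sum_{k<p}t^k\vc_k$. Then $\|\vu^*(t_j)\|\le1$ for $j<s$.

\emph{Step 3: Each solve raises one determinant degree by at most one.} For a column $P\in\mathbb R[\lambda]^p$, write $\Phi(P)=\sum_k\Lambda P_k(\Lambda)\vc_k$. With zero starting values, $V_0=\Phi(\mathbb R^p)$. By induction $V_i=\Phi(\mathcal V_i)$, where
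\[
\mathcal V_0=\mathbb R^p,\qquad\mathcal V_{i+1}=\mathcal V_i+\spn\{\lambda P^{(i)}\},
\]
and $P^{(i)}\in\mathcal V_i$ satisfies $\Phi(P^{(i)})=\vv_i$. Entries of columns in $\mathcal V_i$ have degree at most $i$.

We claim that the determinant of any $p$ columns from $\mathcal V_i$ also has degree at most $i$. This is clear for $i=0$. Each column in $\mathcal V_{i+1}$ is a column in $\mathcal V_i$ plus a real multiple of $\lambda P^{(i)}$. Expand the determinant multilinearly. Terms that contain $\lambda P^{(i)}$ twice vanish, and the others have degree at most $i+1$. This proves the claim.

\emph{Step 4: The last $p$ errors.} For $n-p<j\le n$ we have $\vu_j\in V_{mn}$. Hence
\[
-\gamma\ve_j=\sum_{k<p}Q_{kj}(\Lambda)\vc_k,\qquad Q_{\cdot j}=v(t_j)-\lambda\tilde P_j,\qquad\tilde P_j\in\mathcal V_{mn}.
\]
Let $D=\det(Q_{kj})$. Both $v(t_j)$ and $\tilde P_j$ belong to $\mathcal V_{mn}$, so Step 3 and multilinearity give $\deg D\le mn+p$. The value $D(0)$ is the Vandermonde determinant of $t_{n-p+1},\dots,t_n$. These nodes are at least $\omega^{n-p+1}$ apart.

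Apply \eqref{eq:BW}, then the inequalities of Hadamard and Jensen, and finally \eqref{eq:gramlower}:
\[
\rho^{mn+p}\,\omega^{(n-p+1)p(p-1)/2}\le\exp\int\log|D|\du\mu\le\prod_j\Big(\int|Q_{\cdot j}|^2\du\mu\Big)^{1/2}\le\prod_j2\gamma\|\ve_j\| .
\]
Taking $p$th roots proves the theorem with $c=\rho\,\omega^{-(p-1)^2/2}/(2\gamma)$. \qed

\begin{thebibliography}{99}

\bibitem{ACW}
{\sc A.~P. Austin, N.~Chalmers, and T.~Warburton}, {\em Initial guesses for sequences of linear systems in a GPU-accelerated incompressible flow solver}, SIAM J. Sci. Comput., 43 (2021); arXiv:2009.10863.

\bibitem{BDE}
{\sc R.~L. Brown, J.~Durbin, and J.~M. Evans}, {\em Techniques for testing the constancy of regression relationships over time}, J. Roy. Statist. Soc. Ser. B, 37 (1975), pp.~149--192.

\bibitem{FSC}
{\sc L.~Feng, D.~Shirokoff, and W.~Choi}, {\em Preconditioning and linearly implicit time integration for the Serre-Green-Naghdi equations}, arXiv:2506.16045, 2025.

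\bibitem{Fischer}
{\sc P.~F. Fischer}, {\em Projection techniques for iterative solution of $Ax=b$ with successive right-hand sides}, Comput. Methods Appl. Mech. Engrg., 163 (1998), pp.~193--204.

\bibitem{GNS}
{\sc T.~Gergelits, B.~F. Nielsen, and Z.~Strako\v{s}}, {\em Generalized spectrum of second order differential operators}, SIAM J. Numer. Anal., 58 (2020); arXiv:2002.00676.

\bibitem{GN}
{\sc A.~E. Green and P.~M. Naghdi}, {\em A derivation of equations for wave propagation in water of variable depth}, J. Fluid Mech., 78 (1976), pp.~237--246.

\bibitem{Grigorieff}
{\sc R.~D. Grigorieff}, {\em Stability of multistep-methods on variable grids}, Numer. Math., 42 (1983), pp.~359--377.

\bibitem{JKL}
{\sc T.~Jensen, D.~I. Ketcheson, and L.~L\'oczi}, {\em Optimized linear multistep methods for stiff problems}, arXiv:2610.22685, 2026.

\bibitem{Morrison}
{\sc N.~Morrison}, {\em Introduction to Sequential Smoothing and Prediction}, McGraw-Hill, 1969.

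\bibitem{NairEvans}
{\sc G.~N. Nair and R.~J. Evans}, {\em Stabilizability of stochastic linear systems with finite feedback data rates}, SIAM J. Control Optim., 43 (2004), pp.~413--436.

\bibitem{Nesterov}
{\sc Y.~Nesterov}, {\em Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{RSSZ}
{\sc R.~R. Rosales, B.~Seibold, D.~Shirokoff, and D.~Zhou}, {\em Unconditional stability for multistep ImEx schemes: Theory}, SIAM J. Numer. Anal., 55 (2017), pp.~2336--2360.

\bibitem{SSZ}
{\sc B.~Seibold, D.~Shirokoff, and D.~Zhou}, {\em Unconditional stability for multistep ImEx schemes: Practice}, J. Comput. Phys., 376 (2019), pp.~295--321.

\bibitem{Serre}
{\sc F.~Serre}, {\em Contribution \`a l'\'etude des \'ecoulements permanents et variables dans les canaux}, La Houille Blanche, 39 (1953), pp.~830--872.

\bibitem{Skeel}
{\sc R.~D. Skeel}, {\em Variable step size destabilizes the St\"ormer/leapfrog/Verlet method}, BIT, 33 (1993), pp.~172--175.

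\bibitem{Szego}
{\sc G.~Szeg\H{o}}, {\em Orthogonal Polynomials}, American Mathematical Society, fourth~ed., 1975.

\bibitem{Tannenbaum}
{\sc A.~Tannenbaum}, {\em Feedback stabilization of linear dynamical plants with uncertainty in the gain factor}, Internat. J. Control, 32 (1980), pp.~1--16.

\bibitem{VB}
{\sc B.~Van Scoy and G.~Bianchin}, {\em Temporal variabilities limit convergence rates in gradient-based online optimization}, arXiv:2510.12512, 2025.

\bibitem{WangRuuth}
{\sc D.~Wang and S.~J. Ruuth}, {\em Variable step-size implicit-explicit linear multistep methods for time-dependent partial differential equations}, J. Comput. Math., 26 (2008), pp.~838--855.

\bibitem{WPS}
{\sc A.~X. Wu, I.~R. Petersen, and I.~Shames}, {\em A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking}, preprint, 2025.

\end{thebibliography}

\end{document}
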